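# Sharp Lower Bounds for Density Estimation with a Metropolis–Hastings Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rejections in a Metropolis–Hastings sampler multiply the integrated variance of a kernel density estimator by a factor $\zeta>1$, and Kim, MacEachern and Jung proposed enlarging the bandwidth accordingly. We determine how much of this loss can be recovered by any estimator that sees the trajectory but cannot evaluate the target. We assume a stationary, geometrically ergodic chain in fixed dimension, with positive and suitably regular target and proposal densities, and with acceptance probabilities bounded away from zero and one. For a univariate marginal with a square-integrable second derivative, we find the exact local asymptotic minimax mean integrated squared error. If the proposal is unknown, it is Pinsker's bound for sample size $n/\zeta$. If the proposal is known, it is Pinsker's bound for sample size $n/\zeta^*$, where $\zeta^*$ is explicit and $|\zeta^*-\zeta/2|<1/2$. For a symmetric random walk, the smaller bound is attained without knowledge of the increment distribution.

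## 1. Introduction

The best possible accuracy of a density estimate from independent data has been known, including its constant, since Pinsker (1980) and Efromovich and Pinsker (1982). Work on dependent data has mostly concerned rates of convergence and the choice of a smoothing parameter within a given family of estimators (Hart and Vieu, 1990; Hall et al., 1995; Lerasle, 2011; Aeckerle-Willems et al., 2026).

For Markov chain Monte Carlo output, dependence can change the constant. Sköld and Roberts (2003) showed that Metropolis–Hastings rejections multiply the variance of the kernel estimator at $x$ by $2/a(x)-1$, where $a(x)$ is the acceptance probability. Kim et al. (2016) expressed the inflation of the integrated variance through the integrated autocorrelation time of the kernel, and built bandwidth selectors on it. Neither paper shows whether the inflation belongs to the data or only to the estimator.

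The analogous question has been studied for the mean of a fixed function. The sample average is efficient when the transition kernel is unknown (Greenwood and Wefelmeyer, 1995). For Gibbs samplers, Greenwood et al. (1998) derived information bounds that use the structure of the sampler, and found that the random-sweep average can lose a factor of about two. Averages can also be improved by Rao–Blackwellization and control variates (Douc and Robert, 2011; Dellaportas and Kontoyiannis, 2012), which use the formula for the target. We know of no exact minimax constant for density estimation from a Metropolis–Hastings trajectory.

We obtain two such constants, under Conditions 1–3 below and for estimators that do not evaluate the target. When the proposal is unknown, the inflation factor $\zeta$ of Kim et al. cannot be reduced. When the proposal is known, or is known to be a symmetric random walk, it can be reduced to a number $\zeta^*$ between $(\zeta-1)/2$ and $(\zeta+1)/2$, and no further. At acceptance rates of at most $1/4$, as in the simulations of Kim et al., this lowers the asymptotic minimax risk by between 36% and 50%.

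The gain comes from the direction of the moves. An uphill proposal is always accepted, so the law of the uphill moves is given by the proposal. A crude histogram identifies most of these moves, and they then supply control variates with mean exactly zero.

Section 2 gives the setting and the risk of the ordinary kernel estimator. Section 3 states the minimax bounds, and Section 4 constructs estimators attaining the smaller one. Examples and limitations are in Sections 5 and 6, and the proofs are in the appendices.

## 2. Background

### 2.1 Basic setting

Let $X_1,\ldots,X_n$ be a stationary Metropolis–Hastings chain on $\mathbb R^D$ with target density $p$ and proposal density $q(x,y)$. Write $x=(x_1,x')$; integrals over $x'$ are omitted when $D=1$. We estimate the marginal density $f(x_1)=\int p(x)\,dx'$. Put $R(F)=\|F\|^2=\int F^2$ and $\mathrm{MISE}(\hat f)=E\|\hat f-f\|^2$.

The Hastings ratio and the density of accepted moves are
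$$
\rho(x,y)=\frac{p(y)q(y,x)}{p(x)q(x,y)},\qquad m(x,y)=q(x,y)\min\{1,\rho(x,y)\}.
$$
From $x$, the probabilities of an uphill move, a downhill move, an acceptance and a rejection are
$$
u(x)=\int_{\rho\ge1}m(x,y)\,dy,\qquad d(x)=\int_{\rho<1}m(x,y)\,dy,\qquad a=u+d,\qquad r=1-a.
$$

We work near a fixed pair $(p_0,q_0)$, whose associated quantities carry the subscript $0$. Expectations under $p$ and $p_0$ are written $E_p$ and $E_0$.

**Condition 1.** The density $p_0$ is positive and Lipschitz, and $f_0$ has a square-integrable weak second derivative.

**Condition 2.** The proposal $q_0$ is positive, $\sup_{x,y_1}\int q_0(x,y)\,dy'<\infty$, and $\rho_0(x,y)\ne1$ for almost every $(x,y)$.

**Condition 3.** The chain defined by $(p_0,q_0)$ is geometrically ergodic, and $a_0$ and $r_0$ are bounded away from zero.

Condition 1 implies that $p_0$ and $f_0$ are bounded.

**Definition 4.** Fix $L>0$ and a sequence $\delta_n\to0$ with $n^{1/5}\delta_n\to\infty$. Let $\mathcal P_n$ be the set of probability densities $p=p_0(1+\varepsilon)$ such that
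$$
\sup|\varepsilon|+\mathrm{Lip}(\varepsilon)\le\delta_n,\qquad R(f''-f_0'')\le L.
$$
The models with known and unknown proposal are
$$
\mathcal K_n=\{(p,q_0):p\in\mathcal P_n\},\qquad
\mathcal U_n=\{(p,q):p\in\mathcal P_n,\ \sup|q/q_0-1|\le\delta_n\}.
$$

### 2.2 The ordinary kernel estimator

Call a sequence of real functions $K_n\in L^2(\mathbb R)$ *admissible* if their Fourier transforms are uniformly bounded and $R(K_n)\asymp n^{1/5}$. The usual example is $K_h=K(\cdot/h)/h$, with $K$ a square-integrable density and $h\asymp n^{-1/5}$. Write $k(x)$ for the element $K_n(\cdot-x_1)$ of $L^2(\mathbb R)$. The ordinary estimator is $\hat f_n=n^{-1}\sum_t k(X_t)$.

For $D=1$, the criterion of Kim et al. (2016) is
$$
\mathrm{mAMISE}(h)=\frac{R(K)}{nh}\,\zeta_f(K_h)+\frac{h^4}{4}\mu_2^2R(f''),\tag{1}
$$
where $\mu_2$ is the variance of the symmetric kernel $K$, and $\zeta_f(K_h)$ is the integrated autocorrelation time of the kernel averaged over $f$. The next theorem is an integrated and uniform version of the formula of Sköld and Roberts (2003). It identifies the limiting inflation factor in (1).

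**Theorem 5.** *Suppose that Conditions 1–3 hold and that $K_n$ is admissible. Uniformly over $\mathcal U_n$,*
$$
\mathrm{MISE}(\hat f_n)=R(K_n*f-f)+\{\zeta+o(1)\}\frac{R(K_n)}n,\qquad \zeta=E_0\Big(\frac{2-a_0}{a_0}\Big).
$$

## 3. Lower bounds with a Metropolis–Hastings sample

### 3.1 The information in one transition

The following informal calculation explains the new constant. Raise $\log p$ slightly on a thin set containing $x$, keeping the proposal fixed. Arrivals at $x$ from above have score $1$ and occur at rate $p(x)u(x)$. Downhill departures have score $-1$ and rate $p(x)d(x)$. The lost departures become rejections, which have score $d(x)/r(x)$ and rate $p(x)r(x)$. The information per unit of stationary mass is therefore $u+d+d^2/r$.

**Definition 6.**
$$
J^*=a_0+\frac{d_0^2}{r_0},\qquad \zeta^*=E_0(1/J^*).
$$

### 3.2 The minimax risk

Put
$$
\Gamma_n(\tau)=(5L)^{1/5}\Big(\frac{2\tau}{3\pi n}\Big)^{4/5}.
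$$
This is Pinsker's bound for $n/\tau$ independent observations.

**Theorem 7.** *Suppose that Conditions 1–3 hold. As $n\to\infty$,*
$$
\inf_{\hat f}\ \sup_{\mathcal U_n}\ \mathrm{MISE}(\hat f)=\{1+o(1)\}\,\Gamma_n(\zeta),\tag{2}
$$
$$
\inf_{\hat f}\ \sup_{\mathcal K_n}\ \mathrm{MISE}(\hat f)=\{1+o(1)\}\,\Gamma_n(\zeta^*).\tag{3}
$$
*The infima are over all estimators based on $X_1,\ldots,X_n$, including those that depend on $p_0$, $q_0$ and $L$.*

For large $n$, the chains in $\mathcal U_n$ are reversible and have a common spectral gap. Thus (2) shows that reversibility and fast mixing alone do not allow the inflation factor in (1) to be reduced. Equation (3) gives the exact value of knowing the proposal.

**Corollary 8.** *Under Conditions 1–3,*
$$
\frac{\zeta-1}2<\zeta^*<\frac{\zeta+1}2 .
$$
*The ratio of (3) to (2) tends to $(\zeta^*/\zeta)^{4/5}$. If the acceptance rate $E_0(a_0)$ is at most $1/4$, this limit lies between $0.50$ and $0.64$.*

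The upper value $(\zeta+1)/2=E_0(1/a_0)$ is the factor obtained by giving each accepted state the ideal weight $1/a$; see the remark after the proof of Theorem 5. Douc and Robert (2011) approximate that weight by additional evaluations of the target. The estimators below have a strictly smaller factor and use no evaluations.

## 4. Suggested estimators

### 4.1 Known proposal

Let $\eta=1/\log n$ and $N=\lfloor\eta n\rfloor$. Set aside four pilot segments of $N$ states, each followed by a gap of $N$ states. The last $n-8N$ states form the main segment.

From the first pilot segment, form a histogram $\hat p$ on the grid cubes of side $\eta^2$ that meet $[-1/\eta,1/\eta]^D$. On these cubes put $p^-=(\hat p-\eta)_+$ and $p^+=\hat p+\eta$. Elsewhere put $p^-=0$ and $p^+=\infty$. Define
$$
\rho^+(x,y)=\frac{p^+(y)q_0(y,x)}{p^-(x)q_0(x,y)}\in(0,\infty],\qquad A=\{(x,y):\rho^+(y,x)<1\}.
$$
The pairs in $A$ are those that the histogram declares to be uphill. Let
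$$
Q_AF(x)=\int 1_A(x,y)F(y)q_0(x,y)\,dy,\qquad u_A=Q_A1,
$$
$$
s(x)=\int\{1-\rho^+(x,y)\}_+\,q_0(x,y)\,dy .
$$
The functions $u_A$, $s$ and $c=1-u_A-s$ approximate $u$, $r$ and $d$. They determine two weights,
$$
b=\frac{s}{\max(\Delta,\eta)},\qquad e=\frac{c}{\max(\Delta,\eta)},\qquad \Delta=s(1-s)+c^2.\tag{4}
$$
A transition from $x$ to $y$ contributes
$$
\begin{aligned}
\Psi_{b,e}(x,y)={}&1_A(y,x)\{b(y)k(y)-b(x)k(x)\}\\
&+\{1-1_A(x,y)-1_A(y,x)\}\,e(x)k(x)+Q_A\{(b+e)k\}(x).
\end{aligned}\tag{5}
$$
The estimator $\tilde f_n$ is the average of $\Psi_{b,e}(X_t,X_{t+1})$ over the transitions of the main segment. If its norm exceeds $\log n$, we rescale it to have norm $\log n$.

### 4.2 Random walk with unknown increments

Suppose that $q_0(x,y)=g(y-x)$ for an unknown symmetric density $g$. Then $\rho^+(x,y)=p^+(y)/p^-(x)$ can still be computed. Let
$$
Z=\Big\{z:\int 1\{p^-(x+z)>p^+(x)\}\,p^-(x)\,dx\ge\eta\Big\},
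$$
and restrict both $A$ and the integral defining $s$ to $y-x\in Z$. Now $g$ enters (4) and (5) only through integrals against $1_Z(z)g(z)\,dz$.

We estimate this measure by inverse probability weighting. Let $\hat H(z)$ be the larger of $\eta$ and the average of $1_A(X_t,X_t+z)$ over the second pilot segment. For $j=3,4$, let $\hat g_j$ be the average, over the transitions of the $j$th pilot segment, of the point masses at $X_{t+1}-X_t$ with weights
$$
1_A(X_t,X_{t+1})/\hat H(X_{t+1}-X_t).
$$
Compute $u_A$ and $s$ with $\hat g_3$ in place of $1_Zg$, truncate them at $1$, and obtain weights $\hat b,\hat e$ from (4). Compute $Q_A$ in (5) with $\hat g_4$. Averaging and rescaling as before gives an estimator $\check f_n$, which depends only on the trajectory and on $K_n$.

**Theorem 9.** *Suppose that Conditions 1–3 hold and that $K_n$ is admissible. Uniformly over $\mathcal K_n$,*
$$
\mathrm{MISE}(\tilde f_n)\le\{1+o(1)\}\Big\{R(K_n*f-f)+\zeta^*\frac{R(K_n)}n\Big\}.
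$$
*If $q_0$ is a symmetric random walk proposal, the same bound holds for $\check f_n$. For a suitable deterministic $K_n$, depending on $L$ and $\zeta^*$, these estimators attain (3).*

## 5. Examples

Kim et al. (2016) simulate random walks with Gaussian increments for the targets $\mathrm N(3,2^2)$ and $0.7\,\mathrm N(0,1)+0.3\,\mathrm N(4,1)$, at acceptance rates between $0.2$ and $0.25$. Conditions 1 and 2 are immediate. Such a walk on the line is geometrically ergodic if its target is positive and continuously differentiable and $\mathrm{sign}(x)(\log p_0)'(x)\to-\infty$ as $|x|\to\infty$ (Jarner and Hansen, 2000). Moreover, $a_0$ is continuous, takes values in $(0,1)$, and tends to $1/2$ at infinity. So Condition 3 holds too.

For the Gaussian kernel, the leading term of the risk, minimized over bandwidths of order $n^{-1/5}$, is proportional to the $4/5$ power of the inflation factor. By Theorems 5 and 9 and Corollary 8, $\check f_n$ asymptotically has at least 36% less risk than the ordinary estimator in both examples, when each uses its best deterministic bandwidth of that order.

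A Metropolis sample can even be more informative than an independent one. Take a standard normal target and $\mathrm N(0,\sigma^2)$ increments with $\sigma\le1$. A step of length at most $\sigma$ in the direction of the origin is accepted with probability at least $\exp(-1/2)$, so $a_0$ is bounded below uniformly in $\sigma$. As $\sigma\to0$, we have $r_0(x)\to0$ and $d_0(x)\to1/2$ for $x\ne0$. Since $1/J^*\le\min(1/a_0,\,r_0/d_0^2)$, dominated convergence gives $\zeta^*\to0$. Hence, for a sufficiently small fixed $\sigma$, (3) is an arbitrarily small multiple of the bound $\Gamma_n(1)$ for independent sampling, although $\zeta>1$ for every $\sigma$.

## 6. Discussion

The lower bounds concern estimators that use the trajectory and possibly the proposal. They do not apply to methods that use the formula for the target, such as averaging conditional densities (Gelfand and Smith, 1990), which can converge faster.

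Our results are asymptotic, with $D$, $p_0$ and $q_0$ fixed. The bandwidth is deterministic, and the pilot segments were chosen to simplify the proofs. We have not studied data-driven bandwidths or finite-sample behaviour for the new estimators. The log-normal example of Kim et al. falls outside our conditions.

## Appendix 1

We first state two published results and then prove three lemmas. Conditions 1–3 are assumed throughout, and $n$ is large. Constants $C$ do not depend on $n$ or on $(p,q)\in\mathcal U_n$. We write $P$ for the transition operator, $(X,X')$ for two consecutive states, and $v=R(K_n)=\|k(x)\|^2$.

**Theorem 10** (Roberts and Rosenthal, 1997; Bradley, 2005, Theorem 3.7). *A stationary, reversible, geometrically ergodic chain has an $L^2$ spectral gap. The total variation distance $\beta_j$ between the law of $(X_1,X_{1+j})$ and the product of its marginals decreases exponentially in $j$.*

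**Theorem 11** (van Trees inequality; Gill and Levit, 1995). *Let $\theta$ have independent coordinates. Suppose that $\theta_j$ has a continuously differentiable density, positive on a bounded open interval and zero outside it, with Fisher information $\iota_j$. Suppose that the likelihood, relative to a fixed probability measure, is bounded away from zero and Lipschitz in $\theta$, uniformly in the observation. If $\mathcal I_j(\theta)$ is the Fisher information for $\theta_j$, every estimator satisfies*
$$
E(\hat\theta_j-\theta_j)^2\ge\{E\,\mathcal I_j(\theta)+\iota_j\}^{-1}.
$$

This form follows from the scalar inequality by conditioning on the other coordinates and applying Jensen's inequality.

**Lemma 12.** *Uniformly over $\mathcal U_n$, the ratios $m/m_0$, $a/a_0$ and $r/r_0$ are $1+O(\delta_n)$, and $\beta_j\le C\lambda^j$ for some fixed $\lambda<1$. For every function $F$ with values in a separable Hilbert space,*
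$$
E\Big\|\frac1T\sum_{t=1}^TF(X_t,X_{t+1})-EF(X,X')\Big\|^2\le\frac CT\,E\|F(X,X')\|^2.\tag{6}
$$

*Proof.* The statement about ratios follows from $p(x)m(x,y)=\min\{p(x)q(x,y),p(y)q(y,x)\}$ and $\inf r_0>0$. Dirichlet forms and variances are therefore comparable with those of the reference chain, and Theorem 10 gives a uniform spectral gap. The spectrum is also bounded below by $2\inf r-1$. So $P$ has norm at most some fixed $\lambda_1<1$ on centred functions. Each coordinate of $F(X_t,X_{t+1})$ then has lag-$j$ correlation at most $\lambda_1^{j-1}$ in absolute value, which proves (6).

The law $\Pi_j$ of $(X_1,X_{1+j})$ is at most $c_j=(1+C\delta_n)^{j+1}$ times its reference counterpart. It is thus the sum of a measure with density at most $2c_j$ relative to $p\otimes p$ and a measure of mass at most $c_j\beta_{0,j}$. Applying $P^j-E_p$ in the second coordinate turns $\Pi_j$ into $\Pi_{2j}-p\otimes p$. Hence $\beta_{2j}\le2c_j(\lambda_1^j+\beta_{0,j})$. The claim follows because $\delta_n\to0$ and $\beta_j$ is nonincreasing. $\square$

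**Lemma 13.** *Let $K_n$ be admissible, and let $\nu$ be a probability density on $\mathbb R^D$ whose first marginal is bounded by $B$. For every real $w\in L^2(\nu)$,*
$$
\Big\|\int w(y)k(y)\nu(y)\,dy\Big\|^2\le CB\int w^2\nu .
$$
*In particular, $\|\int w(y)k(y)q(x,y)\,dy\|\le C\sup|w|$ for every $x$.*

*Proof.* The integral is $K_n*\bar w$, where $\bar w=\int w\nu\,dy'$. By the Cauchy–Schwarz inequality, $\bar w^2\le B\int w^2\nu\,dy'$. Now apply Plancherel's theorem. The last assertion uses Condition 2. $\square$

**Lemma 14.** *Let $(p,q_0)\in\mathcal K_n$ and let $K_n$ be admissible. Fix a measurable set $A\subset\{\rho>1\}$ and bounded functions $b,e$. Put $d_A(x)=\int1_A(y,x)m(x,y)\,dy$ and $r_A=1-u_A-d_A$. Then $\Psi=\Psi_{b,e}(X,X')$ satisfies*
$$
E\Psi=E_p[\{u_Ab+(1-u_A)e\}k],\qquad E\|\Psi\|^2\le Cv\,E_p(b^2+e^2),\tag{7}
$$
$$
E(\Psi\mid X)=\{(r_Ae-d_Ab)k\}(X)+O(1),\tag{8}
$$
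$$
E\|\Psi\|^2=v\,E_p\{(u_A+d_A)b^2+r_Ae^2\}+O(v^{1/2}).\tag{9}
$$
*The remainders are uniform when $b$ and $e$ are uniformly bounded, and the one in (8) is measured in norm.*

*Proof.* Proposals in $A$ are always accepted, and $(X,X')$ is exchangeable. So for bounded $F$,
$$
E\{1_A(X',X)F(X')\}=E_p(u_AF),\qquad E_p(Q_AF)=E\{1_A(X,X')F(X')\}=E_p(d_AF).
$$
The three terms of (5) therefore have means $E_p\{(u_A-d_A)bk\}$, $E_p(r_Aek)$ and $E_p\{d_A(b+e)k\}$. Adding them gives the first part of (7). The second part follows from the same identities and $\|Q_AF\|^2\le Q_A\|F\|^2$.

By Lemma 13, both $Q_A\{(b+e)k\}$ and $E\{1_A(X',X)b(X')k(X')\mid X\}$ have norm $O(1)$. This proves (8). It also shows that the first term of (5) has second moment $vE_p\{(u_A+d_A)b^2\}+O(v^{1/2})$. The second term has second moment $vE_p(r_Ae^2)$. These two terms are never both nonzero, and the third is bounded, so (9) follows. $\square$

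## Appendix 2

We now prove the results of the main text.

### Proof of Theorem 5

The mean of $\hat f_n$ is $K_n*f$. Put $F=k/a$. Then $PF=rF+S$, where $S(x)=\int m(x,y)F(y)\,dy$ has bounded norm by Lemma 13. Since $k=F-PF+S$,
$$
\sum_{t=1}^nk(X_t)=\sum_{t=1}^n\{F(X_{t+1})-PF(X_t)\}+F(X_1)-F(X_{n+1})+\sum_{t=1}^nS(X_t).
$$
The first sum on the right is a martingale. Each increment has second moment
$$
E_p\|F\|^2-E_p\|PF\|^2=vE_p\{(1-r^2)/a^2\}+O(v^{1/2})=v\{\zeta+o(1)\}.
$$
By (6), the other terms have, after centring, second moment $O(v+n)=o(nv)$. $\square$

*Remark.* With ideal weights, the summand is $1(X'\ne X)k(X')/a(X')$. It has mean $K_n*f$, conditional mean $O(1)$ given $X$, and second moment $vE_p(1/a)$. The same argument gives the factor $E_0(1/a_0)$.

### Proof of Theorem 9

Write $\tilde O(\cdot)$ for a uniform bound up to a power of $\log n$. Rescaling is the projection onto a ball containing $f$. It does not increase the error, and it bounds the loss by $4\log^2n$. Events of probability $\tilde O(1/n)$ thus contribute $o(v/n)$ and may be ignored, and on their complement we may omit the rescaling. By the Markov property, the joint law of the five segments is within $4\beta_N$ of the product of their laws. By Lemma 12 we may therefore treat them as independent.

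*Step 1: the histogram.* There are $O(\eta^{-3D})$ cubes, and by (6) each height has variance $O(\eta^{-4D}/N)$. The densities in $\mathcal P_n$ are uniformly Lipschitz, so the bias is $O(\eta^2)$. By Chebyshev's inequality, $|\hat p-p|\le\eta$ on all the cubes with probability $1-\tilde O(1/n)$.

Condition on such a histogram. Then $p^-\le p\le p^+$, so $A\subset\{\rho>1\}$, $u_A\le a$ and $s\le r$. Consequently $c\ge0$, $s+c\ge r$ and
$$
\Delta\ge as+c^2\ge ar^2/2 .
$$
Thus $\Delta>\eta$ for large $n$, and $b,e$ are uniformly bounded. Since $u_As+(1-u_A)c=\Delta$, equation (7) gives $E\Psi=K_n*f$ exactly.

*Step 2: the variance.* To obtain uniformity, consider any sequence $p\in\mathcal P_n$ and any sequence of histograms as in Step 1. Then $p^\pm\to p_0$ and $\rho^+\to\rho_0$ pointwise. By Condition 2, $1_A\to1\{\rho_0>1\}$ almost everywhere. Dominated convergence gives, almost everywhere,
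$$
u_A\to u_0,\qquad d_A,\,c\to d_0,\qquad r_A,\,s\to r_0,\qquad b\to\frac1{J^*},\qquad e\to\frac{d_0}{r_0J^*}.
$$
Hence $r_Ae-d_Ab\to0$ and $(u_A+d_A)b^2+r_Ae^2\to1/J^*$, boundedly. By (8) and (9),
$$
E\|E(\Psi\mid X)\|^2=o(v),\qquad E\|\Psi\|^2=v\{\zeta^*+o(1)\}.
$$
Split $\Psi$ into the martingale difference $\Psi-E(\Psi\mid X)$ and $E(\Psi\mid X)$, and apply (6) to the latter. The average over the main segment has integrated variance $\{\zeta^*+o(1)\}v/n$. This proves the bound for $\tilde f_n$.

*Step 3: restriction to $Z$.* Let $z\ne0$. If $p_0(x+z)\le p_0(x)$ for all $x$, integration forces equality, which is impossible because a density cannot be periodic. So $\{x:p_0(x+z)>p_0(x)\}$ is a nonempty open set. By Fatou's lemma, $z\in Z$ eventually along every sequence in Step 2. Steps 1 and 2 therefore remain valid with the restricted $A$ and $s$. It remains to show that estimating $g$ changes the average by $\tilde O(1/n)$ in mean squared norm.

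*Step 4: estimation of $g$.* We continue to condition on the histogram. For $z\in Z$, we have $H(z)=E_p1_A(X,X+z)\ge\eta$, and $E\{\hat H(z)-H(z)\}^2\le C/N$ by (6).

Let $F$ be Hilbert-valued, possibly depending on the segments before the $j$th, with $\sup\|F\|\le B$ for a nonrandom $B$. Given those segments, $\int F\,d\hat g_j$ has mean $\int_ZFgH/\hat H$. By (6) its variance is at most $CB^2/(\eta^2N)$. Since $\|\int_ZFg(H/\hat H-1)\|^2\le B^2\eta^{-2}\int_Z g(H-\hat H)^2$, we obtain
$$
E\Big\|\int F\,d\hat g_j-\int_ZFg\Big\|^2=B^2\,\tilde O(1/n).\tag{10}
$$

The weights (4), as functions of $(u_A,s)\in[0,1]^2$, are bounded by $1/\eta$ and have Lipschitz constant $O(\eta^{-2})$. Applying (10) at each $x$ shows that
$$
\Omega=E_p\{(\hat b-b)^2+(\hat e-e)^2\}
$$
has expectation $\tilde O(1/n)$.

The estimated summand differs from $\Psi_{b,e}(x,y)$ by $\Psi_{\hat b-b,\hat e-e}(x,y)+\Phi(x)$, where
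$$
\Phi(x)=\int F_x\,d\hat g_4-\int_ZF_x\,g,\qquad F_x(z)=1_A(x,x+z)\{(\hat b+\hat e)k\}(x+z).
$$
By (7), Lemma 13 with $\nu=p$, and (6), the average of the first term has conditional mean squared norm at most $C\Omega(1+v/n)$.

For the second term, $\|F_x(z)\|\le2v^{1/2}/\eta$. Lemma 13, applied to a translate of $p$, gives the better bound $\|\int F_x(z)p(x)\,dx\|\le C/\eta$ after averaging over $x$. Two applications of (10) yield
$$
E\big(E_p\|\Phi\|^2\big)=\tilde O(v/n),\qquad E\|E_p\Phi\|^2=\tilde O(1/n).
$$
By (6), the average of $\Phi(X_t)$ has mean squared norm $\tilde O(1/n)$. This proves the bound for $\check f_n$. The last assertion of the theorem is proved next. $\square$

### Proof of the upper bounds in Theorem 7

Let $\tau$ be $\zeta$ or $\zeta^*$, and put $h=\{2\tau/(15\pi nL)\}^{1/5}$. Let $K_n$ have Fourier transform $1$ for $|t|\le\log n$ and $(1-h^2t^2)_+$ otherwise. This version of Pinsker's kernel is admissible, with $v\sim8/(15\pi h)$.

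Its transform differs from $1$ by at most $h^2t^2\,1(|t|>\log n)$. Hence $R(K_n*f_0-f_0)=o(h^4)$, and $R(K_n*f-f)\le\{L+o(1)\}h^4$ uniformly over $\mathcal P_n$. Also $\tau v/n\sim4Lh^4$. Theorem 5 for $\mathcal U_n$, and the risk bounds of Theorem 9 for $\mathcal K_n$, give a risk of at most $\{1+o(1)\}5Lh^4=\{1+o(1)\}\Gamma_n(\tau)$. $\square$

### Proof of the lower bounds in Theorem 7

We combine localization to short intervals (Golubev and Nussbaum, 1990) with the van Trees approach to Pinsker's bound (Belitser and Levit, 1995). The parts specific to the chain are Steps 1, 3 and 4.

Put $J=J^*$ for $\mathcal K_n$ and $J=a_0/(2-a_0)$ for $\mathcal U_n$. In either case $J$ is bounded above and away from zero, and the claimed factor is $\tau=E_0(1/J)$. Fix $0<\gamma<\tau$ and $0<L'<L$.

*Step 1: extending a perturbation of the marginal to the target.* Choose a compact interval $I$ and a nonnegative, compactly supported Lipschitz function $\omega$ such that $W=\int p_0\omega\,dx'$ is positive on $I$ and
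$$
\int_{x_1\in I}p_0\{1/J-J(\omega-1/J)^2\}\,dx\ge\tau-\gamma .
$$
To do so, take $I$ large, approximate $1/J$ in $L^2(p_0)$, and add a small bump to ensure positivity.

For $x_1\in I$ put $w=\omega/W$ and $G=\int p_0Jw^2\,dx'$. The function $w$ is bounded and Lipschitz there, and $\int p_0w\,dx'=1$. The function $G$ is bounded, and $G\ge\inf J/\sup f_0$ by the Cauchy–Schwarz inequality. Moreover,
$$
\frac1G=\frac{W^2}{\int p_0J\omega^2\,dx'}\ge2W-\int p_0J\omega^2\,dx',
\qquad\text{so}\qquad \tau':=\int_I\frac1G\ge\tau-\gamma .
$$

*Step 2: the prior.* Choose $\psi_1,\psi_2,\ldots$ in $L^2[0,1]$ successively as follows. The function $\psi_j$ is a unit vector in the span of the first $j+2$ terms of $\cos2\pi t,\sin2\pi t,\cos4\pi t,\ldots$. It is orthogonal to its predecessors and satisfies $\psi_j(0)=\psi_j'(0)=0$. These are only $j+1$ linear constraints, so the choice is possible. Extended by zero, $\psi_j$ is continuously differentiable, integrates to zero, and has $R(\psi_j'')\le\pi^4(j+3)^4$.

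For a large fixed integer $M$, put
$$
h=\Big(\frac{2\tau'}{15\pi nL'}\Big)^{1/5},\qquad \ell=\pi Mh,\qquad t_j=\frac{j+3}M\quad(1\le j\le M-4).
$$
Divide $I$ into cells $I_i$ of length $\ell$, discarding a shorter remainder. Let $\phi_{ij}$ be $\psi_j$ rescaled to $I_i$ with unit norm, so that $R(\phi_{ij}'')\le(t_j/h)^4$. Let $G_i$ be the average of $G$ on $I_i$, and put $V_i=1/G_i$. Cell averages converge in $L^1$, so
$$
\sum_i\int_{I_i}|G-G_i|\to0,\qquad \ell\sum_iV_i\to\tau'.\tag{11}
$$

Let the $\xi_{ij}$ be independent, with a common density as in Theorem 11 that has mean $0$, variance $1$ and Fisher information at most $1+\gamma$. A smoothly truncated and rescaled normal density has these properties. Define
$$
\theta_{ij}=\Big\{\frac{V_i(t_j^{-2}-1)}n\Big\}^{1/2}\xi_{ij},\qquad
\varepsilon(x)=w(x)\sum_{i,j}\theta_{ij}\phi_{ij}(x_1),\qquad p_\theta=p_0(1+\varepsilon),
$$
with $\varepsilon=0$ for $x_1\notin I$. Uniformly in $\theta$, we have $\sup|\varepsilon|=O(n^{-2/5})$ and $\mathrm{Lip}(\varepsilon)=O(n^{-1/5})$. The function $p_\theta$ is a probability density with marginal $f_\theta=f_0+\sum\theta_{ij}\phi_{ij}$.

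The quantity $R(f_\theta''-f_0'')$ is a sum of $O(1/\ell)$ independent cell contributions, each bounded by $O(n^{-1}\ell^{-4})=O(\ell)$. Its variance therefore tends to zero. Its mean is at most
$$
\frac1{nh^4}\sum_iV_i\sum_j(t_j^2-t_j^4)\longrightarrow\frac{15L'}{2M}\sum_j(t_j^2-t_j^4).
$$
The right side tends to $L'$ as $M\to\infty$. Hence, for all large fixed $M$, $\mathrm{pr}(p_\theta\in\mathcal P_n)\to1$.

*Step 3: the two families of chains.* For $\mathcal K_n$, use the chain $(p_\theta,q_0)$, and call its move density $m_\theta$. For $\mathcal U_n$, put $\kappa=1/(1+r_0)$ and define
$$
m_\theta(x,y)=m_0(x,y)\,\frac{1+\kappa(x)\varepsilon(x)+\kappa(y)\varepsilon(y)}{1+\varepsilon(x)} .
$$
In both cases let $r_\theta=1-\int m_\theta\,dy$. Then $p_\theta(x)m_\theta(x,y)$ is symmetric, and $m_\theta/m_0$ and $r_\theta/r_0$ are $1+O(n^{-2/5})$.

The second family also consists of Metropolis–Hastings chains. Indeed, let
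$$
q_\theta(x,y)=m_\theta(x,y)+\{q_0(x,y)-m_0(x,y)\}\,r_\theta(x)/r_0(x).
$$
This is a proposal density, and $q_\theta/q_0=1+O(n^{-2/5})$. The difference $q_0-m_0$ vanishes at one or both of $(x,y)$ and $(y,x)$. Therefore
$$
\min\{p_\theta(x)q_\theta(x,y),\,p_\theta(y)q_\theta(y,x)\}=p_\theta(x)m_\theta(x,y).
$$
So $(p_\theta,q_\theta)$ has move density $m_\theta$, and it belongs to $\mathcal U_n$ whenever $p_\theta\in\mathcal P_n$.

*Step 4: Fisher information.* Relative to the reference chain, the likelihood is $1+\varepsilon(X_1)$, times a factor $m_\theta/m_0$ for each move and a factor $r_\theta/r_0$ for each rejection. For each $n$, it satisfies the hypotheses of Theorem 11.

Let a dot denote differentiation in $\theta_{ij}$, so that $\dot\varepsilon=w\phi_{ij}$. For almost every $(\theta,x,y)$,
$$
\dot m_\theta(x,y)/m_\theta(x,y)=\alpha_1(x,y)\dot\varepsilon(y)-\alpha_2(x,y)\dot\varepsilon(x).
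$$
For $\mathcal K_n$, the coefficients are
$$
\alpha_1=\frac{1\{\rho_\theta<1\}}{1+\varepsilon(y)},\qquad \alpha_2=\frac{1\{\rho_\theta<1\}}{1+\varepsilon(x)}.
$$
The corner at $\rho_\theta=1$ causes no difficulty, because the derivative of $\log\rho_\theta$ vanishes almost everywhere on a level set. For $\mathcal U_n$, with $B=1+\kappa(x)\varepsilon(x)+\kappa(y)\varepsilon(y)$, they are
$$
\alpha_1=\frac{\kappa(y)}B,\qquad\alpha_2=\frac1{1+\varepsilon(x)}-\frac{\kappa(x)}B .
$$

By absolute continuity and Fubini's theorem, $\dot r_\theta=-\int\dot m_\theta\,dy$ almost everywhere. The transition scores are thus martingale differences, each with second moment
$$
\iint p_\theta(x)\frac{\dot m_\theta(x,y)^2}{m_\theta(x,y)}\,dy\,dx+\int p_\theta\frac{\dot r_\theta^2}{r_\theta}\,dx .\tag{12}
$$
The function $\dot\varepsilon$ is $O(\ell^{-1/2})$ and vanishes unless $x_1\in I_i$. By Conditions 1 and 2, both $\sup_x\int m_\theta(x,y)|\dot\varepsilon(y)|\,dy$ and $\int p_\theta|\dot\varepsilon|$ are $O(\ell^{1/2})$. On expanding the squares in (12), the two cross terms and the term containing $(\int\alpha_1m_\theta\dot\varepsilon\,dy)^2$ are therefore $O(\ell)$. Using reversibility for the term in $\dot\varepsilon(y)^2$, we find that (12) equals $\int p_\theta J_\theta\dot\varepsilon^2+O(\ell)$, where
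$$
J_\theta(x)=\int\{\alpha_1(y,x)^2+\alpha_2(x,y)^2\}\,m_\theta(x,y)\,dy+\frac{\{\int\alpha_2(x,y)m_\theta(x,y)\,dy\}^2}{r_\theta(x)} .
$$

Take any sequence of values of $\theta$ in the supports of the priors. For $\mathcal K_n$, both coefficients converge almost everywhere to $1\{\rho_0<1\}$, by Condition 2. So
$$
J_\theta\to u_0+d_0+d_0^2/r_0=J.
$$
For $\mathcal U_n$,
$$
J_\theta\to a_0\kappa^2+(a_0+a_0^2/r_0)(1-\kappa)^2=a_0/(1+r_0)=J.
$$
In both cases the convergence is bounded and holds almost everywhere. Thus $G_\theta=\int p_\theta J_\theta w^2\,dx'$ satisfies $\sup_\theta\int_I|G_\theta-G|\to0$.

The first state contributes information $O(1)$. Since $\int\phi_{ij}^2=1$ and $\phi_{ij}^2\le C/\ell$, the information in the whole trajectory satisfies
$$
E\,\mathcal I_{ij}(\theta)\le n(G_i+\Lambda_i),\qquad \Lambda_i=\frac C\ell\,E\int_{I_i}|G_\theta-G_i|+C\ell .
$$
By (11), $\ell\sum_i\Lambda_i\to0$.

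*Step 5: the Bayes risk.* Given an estimator $\hat f$, let $\hat\theta_{ij}$ be the point of the support of $\theta_{ij}$ nearest to $\int(\hat f-f_0)\phi_{ij}$. Bessel's inequality gives $\|\hat f-f_\theta\|^2\ge\sum(\hat\theta_{ij}-\theta_{ij})^2$. This sum is always $O(n^{-4/5})$, so the event $p_\theta\notin\mathcal P_n$ contributes $o(n^{-4/5})$ to its expectation. By Theorem 11,
$$
nE(\hat\theta_{ij}-\theta_{ij})^2\ge\Big\{G_i+\Lambda_i+\frac{(1+\gamma)G_i}{t_j^{-2}-1}\Big\}^{-1}\ge\frac{V_i(1-t_j^2)}{1+\gamma}-V_i^2\Lambda_i .
$$
Summing over $i$ and $j$, the minimax risk is at least
$$
\frac{\tau'}{(1+\gamma)\pi nh}\cdot\frac1M\sum_j(1-t_j^2)-o(n^{-4/5}).
$$
The Riemann sum tends to $2/3$ as $M\to\infty$, and
$$
\frac{2\tau'}{3\pi nh}=(5L')^{1/5}\Big(\frac{2\tau'}{3\pi n}\Big)^{4/5}.
$$
Letting $n\to\infty$, then $M\to\infty$, and finally $\gamma\downarrow0$ and $L'\uparrow L$, proves both lower bounds. $\square$

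For independent draws from $p_\theta$, the information is $n\int p_0\dot\varepsilon^2/(1+\varepsilon)$. The same proof with $J=1$ then gives the classical lower bound $\Gamma_n(1)$ over $\mathcal P_n$, which was used in Section 5.

### Proof of Corollary 8

Since $0\le d_0\le a_0$, we have $a_0\le J^*\le a_0/r_0$. By reversibility and Condition 2, $E_0(u_0)=E_0(d_0)>0$, so each inequality is strict on a set of positive measure. Hence
$$
\frac{\zeta-1}2=E_0\Big(\frac{r_0}{a_0}\Big)<\zeta^*<E_0\Big(\frac1{a_0}\Big)=\frac{\zeta+1}2 .
$$
The limiting ratio follows from Theorem 7. If $E_0(a_0)\le1/4$, Jensen's inequality gives $\zeta\ge7$, so $3/7<\zeta^*/\zeta<4/7$. Finally, $(3/7)^{4/5}>0.50$ and $(4/7)^{4/5}<0.64$. $\square$
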